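# Cooperative Manipulation through Kinematic Singularities: Decentralized Control Design and Optimal Torque Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ fully actuated robots that rigidly hold an object, with unknown dynamics, no force/torque sensors and no on-line communication. The prescribed performance theorem of Verginis, Mastellaro and Dimarogonas for this problem assumes that the closed loop avoids kinematic singularities. We replace that assumption by independence of the closed-chain constraints, which holds for almost every grasp. The team starts at rest, and references have a known speed bound and lie in a compact semialgebraic region. First, we prove that all such references can be tracked with every accuracy $\varepsilon$ if and only if no agent's kinematic map has a *dead end*. In that case a causal decentralized protocol succeeds. Each agent uses only its own kinematics and state, and one shared gain must lie below a threshold fixed by the team's kinematics. Second, for quasiconvex regions and disturbances at most quadratic in the velocity, the protocol uses torques $O(\varepsilon^{\alpha-2})$, where $\alpha\in[0,1]$ is a rational kinematic exponent. No controller has a better worst-case order, even with centralization, an exact model and preview.

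## I. Introduction

Teams of robots can carry loads that are too heavy or too large for one arm. Carrying a common object also ties the arms together, so that a direction of motion lost by one of them is lost by all. Kinematic singularities are therefore a central obstacle in cooperative manipulation. Extra joints do not eliminate them, since every all-revolute arm has singular configurations [10], [11].

Verginis, Mastellaro and Dimarogonas [1, Theorem 3] gave a decentralized protocol that keeps the object's pose error inside prescribed envelopes without using a dynamic model. It builds on prescribed performance control [2], which is closely related to funnel control [3]. Their theorem keeps the pitch angle away from $\pm\pi/2$. More importantly, it assumes that every agent stays away from singular configurations [1, Assumption 3]. This is a hypothesis on the unknown closed-loop solution, and the protocol does not enforce it.

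Later works relax other hypotheses. Unknown grasp locations are handled in [4], where the agents apply wrenches directly, and internal forces are regulated in [5] using known dynamics. Funnel guarantees are combined with asymptotic tracking in [6] and carried to Riemannian manifolds in [7]. Both require an invertible input map, which the task-space dynamics lack at a singularity. The predictive schemes [8], [9] use a model and impose singularity avoidance as a constraint.

Motion through singularities has been studied mostly for single arms. Damped least squares [12] gives up accuracy in exchange for bounded joint rates. Lloyd and Hayward [13] retime a given inverse kinematic solution, allowing self-motions, so that joint rates and accelerations stay bounded. Milenkovic [14] crosses wrist singularities with a small orientation deviation, and Borisevich [15] treats isolated singularities by homotopy continuation. We know of no earlier result that decides when a team with unknown dynamics can attain every accuracy through singularities, or that determines the torque this requires.

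### A. Contribution and Outline

We assume rigid grasps, fully actuated revolute or prismatic joints, and independent closed-chain constraints. The motion starts at rest, and the reference has a known speed bound and stays in a compact semialgebraic region. We prove the following.

1. Every reference can be tracked with every accuracy, near prescribed sets of admissible postures, exactly when no agent has a dead end (Theorem 1). No bound is placed on the rank loss, the redundancy or the object's orientation.
2. Whenever this condition holds, a causal decentralized protocol succeeds with bounded signals. An agent needs no dynamic model and nothing about the other agents, apart from one sufficiently small gain fixed off-line.
3. For quasiconvex regions and disturbances at most quadratic in the velocity, the protocol attains the optimal worst-case torque order $\varepsilon^{\alpha-2}$ (Theorem 2). This is never worse than $\varepsilon^{-2}$, however degenerate the singularities are.
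4. Offset-free elbow arms with spherical wrists, unequal links and no joint limits have no dead ends (Proposition 2).

Each agent plans its own passage through singularities, so the plans generally violate the rigid grasp. The main step is to show that the local barrier feedbacks nevertheless cannot cancel one another through internal forces.

Section II collects the tools and Section III states the problem. Section IV contains the protocol and the theorems. Section V applies them to a standard arm, and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

We regard $SE(3)$ as a subset of $\mathbb R^{12}$. A joint space $Q$ is a product of unit circles and lines, embedded in Euclidean space in the usual way. Norms and distances are Euclidean, and "component" means connected component.

For a curve in $Q$, the vectors $\dot q,\ddot q$ are the joint rates and accelerations. Their norms are, respectively, equal to and at most those of the ambient derivatives. If $\|q-p\|<2$, then $q\ominus p$ is the jointwise difference, with angles in $(-\pi,\pi)$, and
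$$\|q-p\|\le\|q\ominus p\|\le2\|q-p\|.$$
The letter $c$ denotes positive constants that may change from line to line.

### B. Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of polynomial equations and inequalities. A map is semialgebraic if its graph is, and a family $\{S_\theta\}$ is semialgebraic if $\{(\theta,p):p\in S_\theta\}$ is. We use three standard facts [16].

- **(S1)** First-order formulas in semialgebraic sets define semialgebraic sets. A semialgebraic set has finitely many components, each semialgebraic and path connected. In a semialgebraic family, the relation "$p,p'$ lie in one component of $S_\theta$" is semialgebraic, by Hardt's triviality theorem.
- **(S2)** If $x$ is in the closure of a semialgebraic set $S$, there is a continuous semialgebraic curve $\gamma$ with $\gamma(0)=x$ and $\gamma((0,1])\subset S$.
- **(S3)** A positive semialgebraic function on $(0,s_0)$ equals $(c+o(1))s^\alpha$ as $s\to0$, for some $c>0$ and $\alpha\in\mathbb Q$.

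We also use the Yomdin–Gromov algebraic lemma [17]–[19].

- **(S4)** For a semialgebraic family of subsets $S_\theta$ of $[-1,1]^m$, there is an integer $n_0$ with the following property. Each $S_\theta$ is the union of the images of at most $n_0$ maps of class $C^3$, defined on open unit cubes of dimension at most $m$, whose partial derivatives up to order three are bounded by $n_0$.

The next lemma is a second-order version of the known uniform bound on path lengths in semialgebraic sets [20].

**Lemma 1.** *For a semialgebraic family of compact sets $S_\theta\subset[-1,1]^m$, there is a constant $B_0$ such that any two points in one component of any $S_\theta$ are joined by a $C^2$ path $\gamma:[0,1]\to S_\theta$ with $\|\gamma'\|,\|\gamma''\|\le B_0$ and with $\gamma'=\gamma''=0$ at both ends.*

*Proof.* The maps in (S4) have Lipschitz derivatives up to order two, so they extend as $C^2$ maps to the closed cubes. The extended images are compact connected subsets of $S_\theta$ that cover it. Two points of one component are therefore linked by a chain of at most $n_0$ images in which consecutive images meet.

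Cross each image along the image of a straight segment of its cube, using the time law $10s^3-15s^4+6s^5$ compressed to duration $1/n_0$. Rest for any remaining time. The chain rule gives bounds that depend only on $n_0$ and $m$. ∎

### C. Dead Ends

Let $f:K\to W$ be a continuous semialgebraic surjection between compact semialgebraic sets.

**Definition 1.** A component $F$ of a fiber $f^{-1}(x)$ is a *dead end* if it has a neighborhood $U$ in $K$ such that $f(U)$ is not a neighborhood of $x$ in $W$.

For a robot, $F$ is a set of postures connected by self-motion. It is a dead end if some arbitrarily small displacements remain unavailable after any self-motion. Maps without dead ends are called *quasi-interior* in continuum theory. The next lemma is the known fact that such maps are *confluent* [21], and we include its short proof.

**Lemma 2.** *If $f$ has no dead end and $\Gamma\subset W$ is compact, connected and semialgebraic, then $f$ maps every component $Z_0$ of $Z=f^{-1}(\Gamma)$ onto $\Gamma$.*

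*Proof.* By (S1), $Z\setminus Z_0$ is compact, so $U=K\setminus(Z\setminus Z_0)$ is open in $K$. For each $x\in f(Z_0)$, the set $Z_0\subset U$ contains a whole component of $f^{-1}(x)$. Hence $f(U)$ is a neighborhood of $x$. Since $f(U)\cap\Gamma=f(Z_0)$, the nonempty compact set $f(Z_0)$ is open in $\Gamma$, and so equals $\Gamma$. ∎

## III. Problem Formulation

### A. Robotic Agents

Agent $i\in\{1,\dots,N\}$ has $n_i$ revolute or prismatic joints and configuration $q_i\in Q_i$. Its forward kinematics, followed by its constant grasp offset, gives the object pose $x_O=f_i(q_i)\in SE(3)$. The map $f_i$ is polynomial in the ambient coordinates of $Q_i$. The object twist is $v_O=J_i(q_i)\dot q_i$, and $q_i$ is *singular* if $\operatorname{rank}J_i(q_i)<6$.

Task-space models are undefined at such points, so we use the joint-space Lagrangian dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(q_i,\dot q_i,t)=\tau_i-J_i^\top\lambda_i.\tag{1}$$
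Here $\tau_i$ is the control torque, $d_i$ is a disturbance, and $\lambda_i$ is the contact wrench referred to the object's center of mass.

### B. Object

The object obeys the Newton–Euler equations
$$M_O(x_O)\dot v_O+C_O(x_O,v_O)v_O+g_O(x_O)+d_O(x_O,v_O,t)=\sum_i\lambda_i.\tag{2}$$
The inertia, Coriolis and gravity terms in (1) and (2) are smooth and unknown, and the inertia matrices are positive definite.

Fix a compact semialgebraic task region $W\subset SE(3)$ and compact semialgebraic sets $K_i\subset Q_i$ of admissible postures, with $f_i(K_i)=W$. For a revolute arm that can reach all of $W$, one may take $K_i=f_i^{-1}(W)$. Smaller sets can select a branch or encode joint limits with a margin. A dead end *of agent $i$* is a dead end of $f_i:K_i\to W$. Let $L\ge1$ be a Lipschitz constant of every $f_i$ on $\{p\in Q_i:\operatorname{dist}(p,K_i)\le2\}$.

### C. Coupled Dynamics

Put $q=(q_1,\dots,q_N)$ and $\Phi(q)=(f_i(q_i)-f_1(q_1))_{i=1}^N$. The rigid grasps confine $q$ to $\mathcal C=\Phi^{-1}(0)$.

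**Assumption 1 (Independent constraints).** At each $q\in\mathcal C\cap\prod_iK_i$, the equations $J_i^\top\lambda_i=0$ for all $i$ and $\sum_i\lambda_i=0$ have only the zero solution.

This says that (1) and (2) determine the contact wrenches. It clearly holds wherever at most one agent is singular, and it also permits several agents to be singular together. The following lemma is proved in the Appendix.

**Lemma 3.** *(a) For any arms and almost every choice of grasp offsets, the condition of Assumption 1 holds at all points of $\mathcal C$.*

*(b) Under Assumption 1 there is $\varepsilon_0\in(0,1]$ such that $\mathcal C$ is a smooth manifold near the compact set $\mathcal C_0=\{q\in\mathcal C:\operatorname{dist}(q_i,K_i)\le\varepsilon_0\ \forall i\}$. On $\mathcal C_0$, the orthogonal projector $\Pi(q)$ onto $T_q\mathcal C$ satisfies*
$$\|(I-\Pi)u\|\le c\,\|D\Phi(q)u\|\quad\text{for all }u,\tag{3}$$
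*and (1), (2) are equivalent to an equation on the tangent bundle of the form*
$$\ddot q=P(q)(\tau-d)+\beta(q,\dot q).\tag{4}$$
*Here $d=(d_1+J_1^\top d_O,d_2,\dots,d_N)$, the terms $P$ and $\beta$ are smooth, $\|\beta\|\le c(1+\|\dot q\|^2)$, and, for some $\bar m>0$,*
$$z^\top Pz\ge\|\Pi z\|^2/\bar m\quad\text{for all }z.\tag{5}$$
*The wrenches $\lambda_i$ are bounded whenever $\dot q$, $\tau$ and the disturbances are.*

Fix $\bar v>0$. A *task* consists of an initial configuration $q(0)\in\mathcal C\cap\prod_iK_i$, with $\dot q(0)=0$, and a $\bar v$-Lipschitz reference $y:[0,\infty)\to W$ with $y(0)=x_O(0)$. Remark 2 treats initial pose errors and time-varying envelopes.

**Problem 1.** Given $\varepsilon\in(0,\varepsilon_0]$, find decentralized torques such that, on every task, $q,\dot q,\tau,\lambda$ remain bounded and
$$\|x_O(t)-y(t)\|<\varepsilon,\qquad\operatorname{dist}(q_i(t),K_i)<\varepsilon\qquad\forall i,\ \forall t\ge0.\tag{6}$$

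**Assumption 2 (Feedback).** Agent $i$ measures $q_i,\dot q_i$, knows $f_i,K_i$ and the design constants, and has access to $y(t)$ at time $t$.

**Assumption 3 (Disturbances).** The terms $d_i,d_O$ are continuous in the state, measurable in $t$, and bounded on compact sets of states uniformly in $t$.

We call the disturbances *quadratic* if also $\|d\|\le c(1+\|\dot q\|^2)$ on $\mathcal C_0$. This is needed only for the torque rates.

## IV. Main Results

### A. Prescribed Accuracy through Singularities

Choose constants $A\ge1$, $k>0$ and $\kappa\in(0,1)$, and set
$$\delta=\kappa\varepsilon,\qquad\eta=\kappa^2\varepsilon,\qquad h=\eta/\bar v,\qquad\nu=\bar v/\kappa^2.\tag{7}$$
Write $y_j=y(jh)$. For $a\in Q_i$ and $\ell>0$, define the corridor
$$\mathcal T_i(a,\ell)=\{p\in Q_i:\ \|p-a\|\le\ell,\ \operatorname{dist}(p,K_i)\le A\eta,\ \|f_i(p)-f_i(a)\|\le A\eta\}.$$
Agent $i$ builds a plan $r_i(t)\in Q_i$, starting with $r_i\equiv a_{i,0}:=q_i(0)$ on $[0,h]$.

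**Step I-a.** At time $jh$, $j\ge1$, find the least $\ell_{i,j}\in\{\eta,2\eta,4\eta,\dots\}$ for which the component of $a_{i,j-1}$ in $\mathcal T_i(a_{i,j-1},\ell_{i,j})$ meets $K_i\cap f_i^{-1}(y_j)$. Pick a point $a_{i,j}$ in this intersection.

**Step I-b.** Embed each corridor in a fixed cube by
$$p\mapsto\Big(\frac{p-a}{\ell},\ \frac{f_i(p)-f_i(a)}{A\eta}\Big).\tag{8}$$
The images form one semialgebraic family of compact sets, with parameters $(a,\ell,\eta)$. Apply Lemma 1 to this family and pull the path back through (8). This gives a path $\gamma$ in the corridor from $a_{i,j-1}$ to $a_{i,j}$. Set $r_i(t)=\gamma(t/h-j)$ on $[jh,(j+1)h]$.

**Step II-a.** Form the local errors
$$e_i=q_i\ominus r_i,\qquad\xi_i=\frac{e_i}{\delta}+\frac{\dot e_i}{\nu}.\tag{9}$$

**Step II-b.** Apply the torque
$$\tau_i=-\frac{k\,\xi_i}{(1-\|\xi_i\|^2)^2}.\tag{10}$$

**Remark 1 (Decentralization).** No step inverts a Jacobian or uses a dynamic term, a future value of $y$, or another agent's state or kinematics. The filtered error (9) is that of [22], and the barrier (10) is of the type used in [2], [3]. The usual funnel argument does not apply, however. The matrix $P$ is only semidefinite, and the independently chosen plans need not satisfy $r(t)\in\mathcal C$.

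**Theorem 1.** *Under Assumptions 1–3, and for any fixed $A\ge1$, the following are equivalent.*

*(i) No agent has a dead end.*

*(ii) For every task and every $\varepsilon\in(0,\varepsilon_0]$, some continuous curve in $\mathcal C$ starting at $q(0)$ satisfies (6).*

*(iii) There is $\kappa_0>0$, depending only on $A$ and the kinematic data $(f_i,K_i)_{i=1}^N$, such that Steps I and II are well defined and solve Problem 1 for all $\kappa\in(0,\kappa_0]$, $k>0$ and $\varepsilon\in(0,\varepsilon_0]$.*

*If these hold and the disturbances are quadratic, then $\sup_t\|\tau(t)\|\le c\,\varepsilon^{-2}$, with $c$ independent of $\varepsilon$ and of the task.*

Solutions are understood in the Carathéodory sense, and (iii) applies to every maximal solution.

*Proof.* Clearly (iii) implies (ii). Parts A–D show that (i) implies (iii) and the torque bound. Part E shows that (ii) implies (i).

**Part A: the plans.** Suppose that $a_{i,j-1}\in K_i\cap f_i^{-1}(y_{j-1})$, which is true for $j=1$. Let $\Gamma$ be the component of $y_{j-1}$ in $\{x\in W:\|x-y_{j-1}\|\le\eta\}$. The reference stays in $\Gamma$ on $[(j-1)h,jh]$, so $y_j\in\Gamma$.

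By Lemma 2, the component of $a_{i,j-1}$ in $K_i\cap f_i^{-1}(\Gamma)$ contains a point over $y_j$. This component lies in the corridor once $\ell\ge\operatorname{diam}K_i$. Hence Step I-a always succeeds, and
$$\eta\le\bar\ell:=\sup_{i,j}\ell_{i,j}\le\ell_{\max}:=2+2\max_i\operatorname{diam}K_i.$$

The pieces join to a $C^2$ curve with $r_i(0)=q_i(0)$ and $\dot r_i(0)=0$. On $[jh,(j+1)h]$ we have $\|y(t)-y_{j-1}\|\le2\eta$. Lemma 1 and (8) therefore give a constant $B$, depending only on $A$ and the kinematic data, such that
$$\operatorname{dist}(r_i,K_i)\le B\eta,\qquad\|f_i(r_i)-y\|\le B\eta,\qquad\Big\|\frac{d}{dt}f_i(r_i)\Big\|\le B\bar v,\tag{11}$$
$$\|\dot r_i\|\le B\bar\ell/h,\qquad\|\ddot r_i\|\le B\bar\ell/h^2.\tag{12}$$
Parts B–D use no other properties of the plans.

**Part B: error bounds.** Let $\Omega$ be the set of $(t,q,\dot q)$ with $t\ge0$, $q\in\mathcal C$, $\dot q\in T_q\mathcal C$ and
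$$\operatorname{dist}(q_i,K_i)<\varepsilon_0,\qquad\|q_i-r_i(t)\|<1,\qquad\|\xi_i\|<1\qquad\forall i.$$
This set is relatively open, and it contains the initial state because $e(0)=\xi(0)=0$. The closed loop satisfies the Carathéodory conditions on $\Omega$. Consider any maximal solution in $\Omega$, defined on $[0,t_{\max})$.

By (9), $\dot e_i=-(\nu/\delta)e_i+\nu\xi_i$. Variation of constants gives
$$\|e_i\|\le\delta,\qquad\|\dot e_i\|\le2\nu.\tag{13}$$
Require $\kappa_0\le\min\{1/B,1/(4L)\}$. Then $B\eta\le\delta$, and (11), (13) give
$$\operatorname{dist}(q_i,K_i)\le2\delta\le\varepsilon/2,\qquad\|x_O-y\|\le L\delta+B\eta\le\varepsilon/2.\tag{14}$$

**Part C: the stacked error $\xi$ is nearly tangent to $\mathcal C$.** In this part the constants depend only on $B$ and the kinematic data. By (11),
$$\|\Phi(r)\|\le c\eta,\qquad\Big\|\frac{d}{dt}\Phi(r)\Big\|\le c\bar v.$$
Since $\Phi(q)=0$, Taylor's formula and $\delta\le\kappa$ yield
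$$\|D\Phi(q)e\|\le\|\Phi(r)\|+c\|e\|^2\le c(\eta+\delta^2)\le c\kappa\delta.$$
Since $D\Phi(q)\dot q=0$, we also have
$$D\Phi(q)\dot e=-\frac{d}{dt}\Phi(r)-\big(D\Phi(q)-D\Phi(r)\big)\dot r.$$
By (12), (13) and $\bar\ell\le\ell_{\max}$, it follows that
$$\|D\Phi(q)\dot e\|\le c(\bar v+\delta/h)=c\bar v(1+1/\kappa)\le c\kappa\nu.$$
Together with (3) and (9), these bounds give $\|(I-\Pi)\xi\|\le c\kappa$. We decrease $\kappa_0$ so that
$$\|(I-\Pi)\xi\|\le\frac1{4\sqrt N}.\tag{15}$$
This fixes $\kappa_0$ independently of $\varepsilon$, $\bar v$, $k$ and the dynamics.

**Part D: the barriers stay bounded.** Put
$$b_i=\frac1{1-\|\xi_i\|^2},\qquad b=\max_ib_i,\qquad z_i=b_i^2\xi_i,\qquad V=\frac12\sum_ib_i.$$
Then $\tau=-kz$ and $\dot V=z^\top\dot\xi$ almost everywhere. From (4) and (9),
$$\nu\dot\xi=-kPz+w,\qquad w=(\nu/\delta)\dot e+\beta-Pd-\ddot r.$$
By (12)–(14) and Assumption 3, $\|w\|\le\bar w$ for a constant $\bar w$ independent of $t_{\max}$.

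Suppose that $b\ge2$. An agent attaining the maximum has $\|\xi_i\|^2\ge1/2$, so $z^\top\xi\ge b^2/2$. Also $\|\xi\|\le\sqrt N$ and $\|z\|\le\sqrt N\,b^2$. Using (15),
$$\frac{b^2}2\le(\Pi z)^\top\xi+z^\top(I-\Pi)\xi\le\sqrt N\,\|\Pi z\|+\frac{b^2}4.$$
Thus $\|\Pi z\|\ge b^2/(4\sqrt N)$. In other words, a fixed fraction of any large barrier torque acts along the chain. By (5),
$$\nu\dot V\le-\frac{k\,b^4}{16N\bar m}+\sqrt N\,\bar w\,b^2.$$
Hence $\dot V<0$ whenever $b>\bar b$, where
$$\bar b^2=\max\{4,\ 16N^{3/2}\bar m\bar w/k\}.$$

Now $V(0)=N/2$, and $V>N\bar b/2$ implies $b>\bar b$. Therefore $V\le N\bar b/2$ on $[0,t_{\max})$, and
$$b_i\le N\bar b,\qquad\|\tau\|\le kN^2\bar b^2=\max\{4kN^2,\ 16N^{7/2}\bar m\bar w\}.\tag{16}$$
If $t_{\max}$ were finite, (13), (14) and (16) would confine the solution to a compact subset of $\Omega$, contradicting maximality. So $t_{\max}=\infty$. Then (14) gives (6), and Lemma 3 gives bounded contact wrenches.

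Suppose now that the disturbances are quadratic, and let constants depend on everything except $\varepsilon$ and the task. Since $\kappa^2\varepsilon\le\bar\ell\le\ell_{\max}$, (12) and (13) give $\|\dot q\|\le c\bar\ell/\varepsilon$. Each term of $w$ is then at most $c\bar\ell/\varepsilon^2$, and (16) yields
$$\sup_t\|\tau(t)\|\le c\,\bar\ell/\varepsilon^2\le c\,\ell_{\max}/\varepsilon^2.\tag{17}$$

**Part E: necessity.** Let $F$ be a dead end of agent $i$ over $x$. For small $\sigma>0$, the set $U=\{p\in K_i:\operatorname{dist}(p,F)\le\sigma\}$ satisfies $U\cap f_i^{-1}(x)=F$, and $x$ lies in the closure of $W\setminus f_i(U)$.

By (S2) there is a compact connected semialgebraic curve $\Gamma\subset W$ with $\Gamma\cap f_i(U)=\{x\}$ that contains a point $x'\ne x$. Lemma 1, after scaling space and time, gives a $\bar v$-Lipschitz reference in $\Gamma$ that travels from $x$ to $x'$ and then rests. Start agent $i$ in $F$, and start the other agents at any admissible postures over $x$.

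Consider the continuous functions
$$\chi_1(p)=\max\{\operatorname{dist}(p,K_i),\ \operatorname{dist}(f_i(p),\Gamma)\},$$
$$\chi_2(p)=\max\{\operatorname{dist}(p,K_i),\ \|f_i(p)-x'\|\}.$$
The first is positive on the compact set $\{p\in Q_i:\operatorname{dist}(p,F)=\sigma\}$, since a zero would lie in $U\cap f_i^{-1}(x)=F$. The second is positive on $\{p\in Q_i:\operatorname{dist}(p,F)\le\sigma\}$, since $x'\notin f_i(U)$.

Take $\varepsilon$ below both minima. A continuous motion satisfying (6) has $\chi_1(q_i(t))<\varepsilon$, so $q_i$ never reaches distance $\sigma$ from $F$. When the reference arrives at $x'$, (6) requires $\chi_2(q_i)<\varepsilon$, which is impossible. Thus (ii) fails. ∎

**Remark 2 (Prescribed performance).** Let $x_d$ be a desired trajectory and $\rho$ a performance function. If a task reference $y$ satisfies $\|y-x_d\|\le\rho-\varepsilon$, then (6) gives $\|x_O-x_d\|<\rho$ at all times. In this way $y$ absorbs an initial pose error.

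For the componentwise envelopes $\rho_s$ of [1, Theorem 3], let $y$ have the position and Euler coordinates
$$x_d(t)+\rho_s(t)\rho_s(0)^{-1}\big(x_O(0)-x_d(0)\big).$$
Every agent can compute this path. It is Lipschitz, it keeps a fixed margin inside each envelope, and its pitch stays away from $\pm\pi/2$. If it lies in $W$, then Theorem 1(iii) with small $\varepsilon$ yields the envelopes of [1] without assuming that singularities are avoided.

Dead ends may exist in $W$ and still be irrelevant to one particular reference. With preview, the same feedback covers this case too.

**Proposition 1.** *Under Assumptions 1–3, with dead ends allowed, there is $\kappa_1>0$, depending only on the kinematic data, with the following property. Let $\kappa\le\kappa_1$ and $\varepsilon\le\varepsilon_0$, and let the reference of a task be known in advance. Suppose that some continuous curve in $\mathcal C$ from $q(0)$ satisfies (6) with $\kappa^2\varepsilon$ in place of $\varepsilon$. Then the agents can independently choose plans for which (10) guarantees (6) with bounded signals.*

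*Proof.* Agent $i$ picks any continuous curve $p_i$ from $q_i(0)$ with $\operatorname{dist}(p_i,K_i)<\eta$ and $\|f_i(p_i)-y\|<\eta$. One exists by hypothesis, and the agents' choices need not be compatible. With $A=3$, this curve stays in $\mathcal T_i(p_i(jh),\ell_{\max})$ on $[jh,(j+1)h]$.

Replace each such piece by the path of Step I-b with the same endpoints. The resulting plan satisfies (11) and (12) with $\bar\ell=\ell_{\max}$ and a kinematic constant $B$. Parts B–D now apply. ∎

### B. Optimal Torque Growth

Suppose that $W$ has more than one point and is *quasiconvex*, meaning that any $x,x'\in W$ are joined in $W$ by a path of length at most $c_W\|x-x'\|$. We take $c_W$ to be the least such constant. Suppose also that no agent has a dead end.

We measure how far an agent must move in order to halve a pose error. Let $s>0$, $a\in K_i$ and $x\in W$, with $\|f_i(a)-x\|\le s$. A *halving path* is a path in
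$$\{p\in Q_i:\ \operatorname{dist}(p,K_i)\le s,\ \|f_i(p)-x\|\le(c_W+1)s\}$$
from $a$ to some $a'\in K_i$ with $\|f_i(a')-x\|\le s/2$. Its *radius* is its largest distance from $a$. Define
$$H_i(s)=\sup_{a,x}\ \inf\{\text{radii of halving paths for }(s,a,x)\}.$$

**Lemma 4.** *For small $s$ we have $s/(2L)\le H_i(s)\le\operatorname{diam}K_i$. Moreover, $H_i(s)=(c_i+o(1))s^{\alpha_i}$ as $s\to0$, with $c_i>0$ and $\alpha_i\in\mathbb Q\cap[0,1]$.*

*Proof.* By quasiconvexity, $f_i(a)$ and $x$ lie in one component of $\{x'\in W:\|x'-x\|\le c_Ws\}$. Lemma 2 and (S1) then give a halving path inside $K_i$, which proves the upper bound.

For small $s$, the connected set $W$ contains two points at distance exactly $s$. Halving that error requires $\|a'-a\|\ge s/(2L)$, which proves the lower bound.

Finally, $H_i$ is semialgebraic by (S1), so (S3) applies. The two bounds force $0\le\alpha_i\le1$. ∎

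The exponent $\alpha_i$ depends only on $(f_i,K_i)$. The smallest of these exponents determines the cost of accuracy for the team.

**Theorem 2.** *Let Assumptions 1–3 hold, let no agent have a dead end, and let $W$ be quasiconvex with more than one point. Put $\alpha=\min_i\alpha_i$. The following hold for all sufficiently small $\varepsilon$, with constants $c,c'>0$ independent of $\varepsilon$.*

*(a) Fix $A\ge c_W+2$, $\kappa\le\kappa_0$ and $k>0$, and let the disturbances be quadratic. On every task, the protocol achieves (6) with $\sup_t\|\tau(t)\|\le c\,\varepsilon^{\alpha-2}$.*

*(b) With zero disturbances, there is a task on which every torque signal that achieves (6) has $\operatorname{ess\,sup}_t\|\tau(t)\|\ge c'\varepsilon^{\alpha-2}$.*

*Furthermore, $\alpha_i=0$ if $f_i:K_i\to W$ is not an open map, and $\alpha_i=1$ if $K_i$ is a union of components of $f_i^{-1}(W)$ with no singular configuration.*

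*Proof.* **Part A: upper bound.** By (17), it suffices to prove $\ell_{i,j}\le c\,\eta^{\alpha_i}$. For $\alpha_i=0$ this follows from $\ell_{i,j}\le\ell_{\max}$. For $\alpha_i>0$ we iterate as in the Lyusternik–Graves theorem [23].

Let $a\in K_i$ and $x\in W$, with $\|f_i(a)-x\|\le\eta$. Concatenate halving paths toward $x$ at the scales $s_m=2^{-m}\eta$, $m\ge0$, each of radius at most $2H_i(s_m)$. For small $\eta$, these radii sum to at most $c\,\eta^{\alpha_i}$. The concatenation therefore converges to a point of $K_i\cap f_i^{-1}(x)$ within distance $c\,\eta^{\alpha_i}$ of $a$. Along it,
$$\operatorname{dist}(p,K_i)\le\eta,\qquad\|f_i(p)-f_i(a)\|\le(c_W+2)\eta.$$
It thus lies in $\mathcal T_i(a,c\,\eta^{\alpha_i})$. Taking $a=a_{i,j-1}$ and $x=y_j$ proves (a).

The same construction shows that $f_i:K_i\to W$ is open when $\alpha_i>0$. Hence a map that is not open has $\alpha_i=0$.

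**Part B: lower bound.** Choose $i$ with $\alpha_i=\alpha$, and put $s=6L\varepsilon$. Choose $(a,x)$ for which every halving path has radius at least $\frac56H_i(s)$. Start agent $i$ at $a$, and start the others at admissible postures over $f_i(a)$. Let $y$ travel to $x$ at speed $\bar v$ along a path in $W$ of length at most $c_Ws$, and then rest. It arrives at a time $t_f\le c_Ws/\bar v$.

Consider any motion satisfying (6). Extend $q_i|_{[0,t_f]}$ by the jointwise straight segment to a nearest point of $K_i$. This segment has length at most $2\varepsilon$, and along it
$$\|f_i(p)-x\|\le\varepsilon+2L\varepsilon\le s/2.$$
Before the segment, $\|f_i(q_i(t))-x\|\le c_Ws+\varepsilon$. The extended curve is therefore a halving path. Lemma 4 gives $H_i(s)\ge3\varepsilon$, so
$$\max_{t\le t_f}\|q_i(t)-a\|\ge\tfrac56H_i(s)-2\varepsilon\ge\tfrac16H_i(s).\tag{18}$$

Let $\bar\tau=\operatorname{ess\,sup}\|\tau\|$, which we may assume finite. On $\mathcal C_0$, the total kinetic energy satisfies $\mathcal E\ge\frac12\underline m\|\dot q\|^2$ for some $\underline m>0$, and the generalized gravity force has norm at most some $\bar g$. The contact wrenches do no net work, so $\dot{\mathcal E}\le(\bar\tau+\bar g)\|\dot q\|$.

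Since $\mathcal E(0)=0$, integration gives $\|\dot q(t)\|\le(\bar\tau+\bar g)t/\underline m$. The left side of (18) is therefore at most $(\bar\tau+\bar g)t_f^2/(2\underline m)$, and
$$\bar\tau+\bar g\ge\frac{\underline m\,\bar v^2H_i(s)}{3c_W^2s^2}\ge c\,\varepsilon^{\alpha-2}.$$
Since $\alpha\le1$, the term $\bar g$ is negligible for small $\varepsilon$. This proves (b).

**Part C: the nonsingular case.** Here the right pseudo-inverse $J_i^+$ is smooth and bounded near $K_i$. Join $f_i(a)$ to $x$ in $W$ by a path of length at most $c_Ws$, and let $v$ be its twist. For small $s$, the solution of $\dot p=J_i^+(p)v$ from $a$ lifts this path and has length $O(s)$. It stays in the component of $f_i^{-1}(W)$ containing $a$, and hence in $K_i$. Thus $H_i(s)=O(s)$ and $\alpha_i=1$. ∎

**Remark 3 (Cost of decentralization).** Statement (b) concerns arbitrary torque signals. It includes those computed centrally from an exact model and the entire future reference. Under the hypotheses of Theorem 2, decentralization, causality and unknown dynamics together cost only a factor independent of $\varepsilon$ in worst-case peak torque.

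## V. Application and Discussion

### A. Elbow Arms with Spherical Wrists

Consider a six-joint revolute arm with angles $\theta_1,\dots,\theta_6$, no joint limits, and positive link lengths $l_1\ne l_2$. Put $u=e^{\mathrm i\theta_2}(l_1+l_2e^{\mathrm i\theta_3})$. Up to constant base and grasp transformations, its pose is given by
$$p_w=(\operatorname{Re}u\,\cos\theta_1,\ \operatorname{Re}u\,\sin\theta_1,\ \operatorname{Im}u),$$
$$R=R_0(\theta_1,\theta_2,\theta_3)R_z(\theta_4)R_y(\theta_5)R_z(\theta_6),$$
where $R_0$ is the forearm orientation. This arm has shoulder, elbow and wrist singularities.

**Proposition 2.** *Let every agent be such an arm. Let $W$ be any compact semialgebraic set of poses reachable by all agents, and put $K_i=f_i^{-1}(W)$. Then no agent has a dead end.*

*Suppose also that $W$ is quasiconvex, and that its interior contains the pose of a configuration $\theta^*$ of some agent with $\theta_5^*=0$ and $\partial p_w/\partial(\theta_1,\theta_2,\theta_3)$ invertible. Then $\alpha=0$.*

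*Proof.* We use two observations about maps as in Section II-C.

First, suppose that homeomorphisms of $K$ preserving $f$ act transitively on the components of each fiber. Then $f$ has no dead end. Indeed, let $U$ be a neighborhood of a component $F$ of $f^{-1}(x)$, and suppose that $x_m\to x$ with $x_m\notin f(U)$. A subsequence of preimages of the $x_m$ converges to a point of $f^{-1}(x)$. After applying one of the homeomorphisms, this limit lies in $F$. The preimages then enter $U$, a contradiction.

Second, a composition $f''\circ f'$ of maps without dead ends has none. Let $F$ be a component of its fiber over $x$. By Lemma 2, $f'(F)$ is a whole component of $(f'')^{-1}(x)$. Also, $F$ contains every fiber component of $f'$ that it meets. So $f'$ maps a neighborhood of $F$ to a neighborhood of $f'(F)$, which $f''$ maps to a neighborhood of $x$.

Now factor the kinematic map as
$$\theta\mapsto(\theta_1,\theta_2,\theta_3,R)\mapsto(p_w,R).$$
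A fiber of the first factor is either one circle or two points exchanged by the wrist flip
$$(\theta_4,\theta_5,\theta_6)\mapsto(\theta_4+\pi,-\theta_5,\theta_6+\pi).$$
The second factor is preserved by the shoulder and elbow flips
$$(\theta_1,\theta_2,\theta_3)\mapsto(\theta_1+\pi,\ \pi-\theta_2,\ -\theta_3),$$
$$(\theta_2,\theta_3)\mapsto\big(\theta_2+2\arg(l_1+l_2e^{\mathrm i\theta_3}),\ -\theta_3\big).$$
The elbow flip is continuous because $l_1\ne l_2$.

Each value of $u$ arises from at most two pairs $(\theta_2,\theta_3)$, which the elbow flip exchanges. Off the vertical axis, $p_w$ determines $(\theta_1,u)$ up to the shoulder flip. On the axis, it determines $u$ and leaves $\theta_1$ free. The flips thus act transitively on fiber components, and the two observations show that the full kinematic map $f$ has no dead end. The property passes to $f^{-1}(W)\to W$, because $f(U\cap f^{-1}(W))=f(U)\cap W$.

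For the last claim, keep $p_w$ and $R_0$ at their values at $\theta^*$, and take the wrist rotation
$$R_z(\theta_4^*+\tfrac\pi2)\,R_y(s)\,R_z(\theta_6^*-\tfrac\pi2),\qquad s>0.$$
These poses tend to $f(\theta^*)$ as $s\to0$. A preimage near $\theta^*$ would have the same first three angles as $\theta^*$, by local invertibility. It would then have $\theta_4=\theta_4^*\pm\pi/2$, which is not near $\theta_4^*$. So the map is not open, and Theorem 2 gives $\alpha=0$. ∎

By Lemma 3(a) and Theorem 1, for almost every grasp such a team solves Problem 1 on its entire common workspace. When a quasiconvex region contains the wrist singularity described above, the optimal worst-case torque is $\Theta(\varepsilon^{-2})$.

### B. Discussion

Compared with [1], the hypothesis on the closed-loop trajectory is replaced by conditions on the kinematics alone. The pitch restriction and the bound on the reference acceleration are no longer needed, and the self-motion of redundant agents is controlled explicitly.

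These gains have costs. The agents need the speed bound $\bar v$ and a gain below $\kappa_0$, and $\kappa_0$ depends on the whole team's kinematics. Step I requires local path planning, for which we prove existence and uniform bounds but no running time. Contact wrenches are bounded, but the load distribution used in [1] is not imposed. The exponent in Theorem 2 is a worst case over Lipschitz references and initial postures, and a particular smooth task may need much less torque. We report no simulations or experiments.

## VI. Conclusion and Future Work

For rigidly grasping teams with independent constraints, absence of dead ends is the exact condition for tracking all bounded-speed references in a compact semialgebraic region with arbitrary accuracy. Under this condition, independent local planning and barrier feedback suffice. On quasiconvex regions with quadratic disturbances, they also attain the optimal order of torque. Efficient planners, on-line adaptation of $\kappa$, and grasps with dependent constraints remain open.

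## Appendix: Proof of Lemma 3

The solutions $\lambda$ in Assumption 1 form the orthogonal complement of
$$\operatorname{Im}\operatorname{diag}(J_i)+\{(v,\dots,v):v\in\mathbb R^6\}.$$
The assumption therefore says that $(f_1,\dots,f_N)$ is transverse to the diagonal of $SE(3)^N$ at $q$.

(a) Write $f_i(q_i)=\phi_i(q_i)o_i$, where $\phi_i$ is the forward kinematics and $o_i\in SE(3)$ is the grasp offset. The map $(q,o)\mapsto(\phi_i(q_i)o_i)_i$ is a submersion, as one sees by varying $o$ alone. The parametric transversality theorem [24] states that if a smooth family is transverse to a submanifold, then so is almost every member. This proves (a).

(b) Transversality is an open condition, so by compactness it holds on $\mathcal C_0$ for small $\varepsilon_0$. There $\mathcal C$ is a manifold, with
$$T_q\mathcal C=\{u:J_1u_1=\dots=J_Nu_N\}=\ker D\Phi(q).$$
Thus $D\Phi$ is injective on the normal spaces, and compactness gives (3).

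Let $u\in T_q\mathcal C$. Multiply (1) by $u_i^\top$ and (2) by $(J_1u_1)^\top$, and add. The wrenches cancel, leaving
$$u^\top\big(M\ddot q+\mu(q,\dot q)+d-\tau\big)=0.$$
Here $M=\operatorname{diag}(M_1+J_1^\top M_OJ_1,M_2,\dots,M_N)$, and $\mu$ collects the gravity terms and the terms quadratic in $\dot q$. On $\mathcal C_0$ we have $\underline mI\le M\le\bar mI$ for some positive constants.

Differentiating $D\Phi(q)\dot q=0$ and using (3) shows that $(I-\Pi)\ddot q$ is a smooth quadratic function of $\dot q$. Let the columns of $E$ be an orthonormal basis of $T_q\mathcal C$. Solving for the tangential acceleration gives (4), with
$$P=E(E^\top ME)^{-1}E^\top,$$
and (5) follows.

Conversely, along a solution of (4), the residuals of (1) and (2) annihilate all velocities compatible with the grasps. They are therefore produced by some wrenches $\lambda$. The map $\lambda\mapsto\big((J_i^\top\lambda_i)_i,\sum_i\lambda_i\big)$ is injective uniformly on $\mathcal C_0$, so these wrenches are unique and bounded as claimed. ∎
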